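\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PiH}{\Pi_{\mathrm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{|#1|_{\mathrm{span}}}
\numberwithin{equation}{section}

\title{Saddle Points and a Polynomial-Time Algorithm for\\ Non-Rectangular Robust MDPs over Likelihood Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

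\begin{document}
\maketitle

\begin{abstract}
The likelihood confidence region for the transition kernel of a Markov decision process imposes one Kullback--Leibler budget on all state-action pairs together. The resulting robust control problem is non-rectangular and nonconvex. Existing methods enlarge the region, find only stationary points, or take exponential time. We show that the problem can be solved without relaxation when the radius $\delta$ is small. The main condition is that $\delta CT$ lies below a universal constant, where $C$ is a concentrability coefficient and $T$ is a hitting time. Each possible transition must also have been observed often enough. No action gap or lower bound on a variance is needed. The proof rests on a mean--standard-deviation expansion whose remainder is bounded by a multiple of the standard deviation itself. We deduce that the adversary has no spurious stationary points, and that a stationary policy is optimal among all history-dependent policies. A lifted cutting-plane algorithm computes an $\varepsilon$-saddle point in time polynomial in the input size and $\log(1/\varepsilon)$. The condition on $\delta CT$ is nearly sharp: for every $\eta>0$, even policy evaluation is strongly NP-hard when $\delta CT\le|\cS|^\eta$.
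\end{abstract}

\section{Introduction}

We study robust control of a finite Markov decision process (MDP) whose transition kernel is estimated from $n$ observed transitions. Let $P_0$ be the maximum likelihood estimate, and let $\mu(z)$ be the fraction of the data collected at the state-action pair $z$. The kernels whose log-likelihood is within $\beta$ of the maximum form the set
\begin{equation}\label{eq:region}
\cP=\Big\{P:\ \sum_z\mu(z)\,D_{\mathrm{KL}}\big(P_0(\cdot|z)\,\|\,P(\cdot|z)\big)\le\delta\Big\},\qquad \delta=\beta/n .
\end{equation}
The robust control problem is
\begin{equation}\label{eq:problem}
V^*:=\sup_{\pi\in\PiH}\ \inf_{P\in\cP}J(\pi,P),
\end{equation}
where $J$ is the discounted or average reward and $\PiH$ is the class of history-dependent policies.

The region \eqref{eq:region} goes back to the first papers on robust MDPs. It is not rectangular, since budget spent on one row of the kernel is unavailable to the others, and so the robust Bellman equation does not apply. Nilim and El Ghaoui \cite{NE} replace it by the product of its projections. Wiesemann, Kuhn and Rustem \cite{WKR} also pass to rectangular outer approximations, having shown that policy evaluation over general non-rectangular sets is strongly NP-hard. That hardness result does not concern \eqref{eq:region}. Later work treats non-rectangular sets directly. The Frank--Wolfe method of \cite{LSK} converges to a stationary point. Of the two evaluation methods in \cite{LKS}, one has a running time exponential in the dimension, and the other has an error proportional to the degree of non-rectangularity. To our knowledge, it has remained open whether \eqref{eq:problem} can be solved in polynomial time, even when there is only one action.

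There is also a structural question. Without rectangularity, optimal policies can depend on the history \cite{WKR}, because the controller may learn about the kernel while acting. It is therefore unclear whether \eqref{eq:problem} has a solution with a short description.

Our starting point is the small-ambiguity method of Wang and Zhang \cite{WZ}. For rectangular KL balls, they replace the worst-case expectation by the mean minus $\sqrt{2\delta}$ standard deviations, accept an $O(\delta)$ error, and obtain a model-free learning algorithm. We use an expansion of the same kind to locate the \emph{exact} optimum of a non-rectangular problem. The new observation is that, around any kernel in $\cP$ and for any stationary policy, the remainder is bounded by a multiple of the standard deviation term. That term is also the norm of the adversary's gradient. The curvature of $\cP$ therefore dominates the nonconvexity of $J$, however small the gradient is.

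This settles the evaluation of one policy. To optimize over policies we adapt the second idea of \cite{WZ}, which is to lift the problem so that the kernel enters linearly, and to separate an inner computation from a slower update of the value function. For a fixed value function, the lifted problem is a bilinear game between an occupancy measure and a kernel. We show that the flow imbalance at an equilibrium of this game gives a valid cutting plane for the value function.

We prove three results. First, when $\delta$ is below an explicit threshold, \eqref{eq:problem} has a saddle point with a stationary policy, and the Frank--Wolfe method evaluates any stationary policy globally at a linear rate. Second, under the same condition, an $\varepsilon$-saddle point is computable in time polynomial in the input size and $\log(1/\varepsilon)$. Third, the problem is strongly NP-hard once the main part of the threshold is relaxed by an arbitrarily small power of the number of states. All three results also hold for the other direction of the KL divergence and for the Pearson ellipsoid.

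\subsection{Literature Review}

\paragraph{Robust MDPs beyond rectangularity.}
Dynamic programming applies to rectangular sets \cite{Iyengar,NE,WKR} and to certain coupled sets with a product structure in other coordinates \cite{MMX,GG}. If only the rewards are uncertain, the problem is convex in the occupancy measure; see \cite{Gadot}. Our inner game is of this kind. For unweighted $L_p$ balls of kernels, \cite{Kumar} gives a dual formula for policy evaluation and an efficient evaluation method for $p=1$. Weighted KL constraints of the form \eqref{eq:region} arise in optimization with Markovian data \cite{LSK}, in policy testing \cite{Ariu}, and in best-policy identification \cite{RP}, and nonconvexity is an obstacle in each case. Boone and Maillard \cite{BM} prove hardness of a related test that appears in regret lower bounds. We are not aware of an earlier minimax theorem or polynomial-time algorithm for \eqref{eq:problem}.

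\paragraph{Small-radius expansions and curved feasible sets.}
The expansion of a KL-robust expectation is due to Lam \cite{Lam}, and \cite{WZ} gives a nonasymptotic version for Bellman operators. Our standard deviation term is the delta-method quantity for value estimates; see \cite{MSST}. Polyak \cite{Polyak} showed that smooth problems on sufficiently small balls behave like convex ones. Strong convexity of the feasible set is used in the analysis of Frank--Wolfe methods in \cite{JNRS,GH,BPT}, and Lemma~\ref{lem:geometry} follows that line of argument. In the nonconvex results of \cite{Polyak,BPT}, the admissible radius depends on a lower bound for the gradient. No such bound holds uniformly over the policies of an MDP. Theorem~\ref{thm:expansion} removes the need for one.

\section{Robust MDP with a Joint Divergence Constraint}\label{sec:model}

Let $\cS$ and $\cA$ be finite with $|\cS|\ge2$, and put $\cZ=\cS\times\cA$. We are given a reward $r:\cZ\to[0,1]$, an initial law $\rho$, and $\gamma\in(0,1]$. For $\gamma<1$, let
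\[
J(\pi,P)=(1-\gamma)\,\E^{\pi,P}_\rho\sum_{t\ge0}\gamma^t r(X_t,A_t).
\]
For $\gamma=1$, let $J(\pi,P)$ be the lower limit of the expected average reward. The adversary chooses $P$ once and keeps it fixed.

Let $P_0$ be the nominal kernel, $\cE=\{(z,x):P_0(x|z)>0\}$ its support, and $\mu$ a strictly positive probability vector on $\cZ$. For $\delta>0$, the ambiguity set $\cP$ consists of the kernels $P$ that vanish outside $\cE$ and satisfy
\[
D_f(P):=\sum_{(z,x)\in\cE}\mu(z)P_0(x|z)\,f\Big(\frac{P(x|z)}{P_0(x|z)}\Big)\le\delta .
\]
Throughout, $f(t)$ is one of
\[
t-1-\log t,\qquad t\log t-t+1,\qquad (t-1)^2/2 .
\]
The first choice gives \eqref{eq:region} with known support. The others give the opposite KL direction and the Pearson ellipsoid.

We treat both reward criteria through the restart kernel
\[
K_P(x|z):=\gamma P(x|z)+(1-\gamma)\rho(x).
\]
Let $\Pi$ be the set of stationary randomized policies, and let $K_P^\pi$ be the chain that $\pi\in\Pi$ induces on $\cS$. Write $m^\pi(x,s)$ for the expected time that $K_{P_0}^\pi$ takes to reach $s$ from $x$, with $m^\pi(s,s)=0$. We assume throughout that
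\[
T:=\sup_{\pi\in\Pi}\max_{x,s}m^\pi(x,s)<\infty .
\]
If $\gamma<1$ and $\rho>0$, this is automatic, with $T\le1/((1-\gamma)\min_s\rho(s))$.

Suppose that $P$ has support $\cE$, as every $P\in\cP$ will under Assumption~\ref{ass:small}. Then $K_P^\pi$ is irreducible. Let $d^{\pi,P}$ be its stationary law on state-action pairs, and write $d(s)=\sum_a d(s,a)$. We view functions on $\cS$ as functions on $\cZ$, and define, for $h:\cS\to\R$,
\[
\ell(P,h):=r+K_Ph-h\in\R^{\cZ}.
\]
We use the following standard facts \cite[Chapters 6 and 8]{Puterman}.
\begin{itemize}
\item The measures $d^{\pi,P}$, $\pi\in\Pi$, form the polytope
\[
\cD(P)=\Big\{d\text{ a probability vector on }\cZ:\ d(s)=\sum_z d(z)K_P(s|z)\text{ for all }s\Big\}.
\]
The policy is recovered as $\pi(a|s)=d(s,a)/d(s)$. For every $h$,
\begin{equation}\label{eq:flow}
J(\pi,P)=\ip{d^{\pi,P}}{r}=\ip{d^{\pi,P}}{\ell(P,h)}.
\end{equation}
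\item There is a function $h^{\pi,P}$, unique up to a constant, such that $\sum_a\pi(a|s)\,\ell(P,h^{\pi,P})(s,a)=J(\pi,P)$ for all $s$.
\item The optimal value $F(P):=\sup_{\pi\in\PiH}J(\pi,P)$ is attained in $\Pi$. There is a function $h^P$ such that $\max_a\ell(P,h^P)(s,a)=F(P)$ for all $s$.
\end{itemize}
Finally, $\Psi(\pi):=\inf_{P\in\cP}J(\pi,P)$ denotes the robust value of $\pi$.

\section{Exact Robust Evaluation Using First-Order Expansion}\label{sec:expansion}

The size of the small-ambiguity regime is determined by $T$ and by
\[
C:=\sup_{\pi\in\Pi}\max_z\frac{d^{\pi,P_0}(z)}{\mu(z)}\ge1,\qquad
p_\wedge:=\min_{(z,x)\in\cE}\mu(z)P_0(x|z).
\]

\begin{assumption}\label{ass:small}
With $M:=\max\{CT,\,1/p_\wedge\}$, the radius satisfies $\delta M\le10^{-6}$.
\end{assumption}

We have not optimized the constant. For the likelihood region, the assumption says that $n\ge10^6\beta CT$ and that each transition in $\cE$ was observed at least $10^6\beta$ times. For example, suppose that $\rho$ is uniform, $\gamma<1$, and all pairs are sampled equally often. It then suffices to have $10^6\beta\max\{|\cS|/(1-\gamma),\,1/\min_{\cE}P_0\}$ samples per pair. The assumption does not involve $r$, so it allows tied actions and vanishing variances.

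\subsection{Expansion and Error Bound}

Let $\cX$ be the space of arrays $X(x|z)$ that are supported on $\cE$ and have zero row sums. Write $Xh(z)=\sum_xX(x|z)h(x)$, and let $\var_z(h)$ be the variance of $h$ under $P_0(\cdot|z)$.

\begin{definition}
For $X\in\cX$, $d\in\R_+^{\cZ}$ and $h:\cS\to\R$, set
\[
\|X\|^2:=\sum_{(z,x)\in\cE}\mu(z)\frac{X(x|z)^2}{P_0(x|z)},\qquad
\sigma(d,h)^2:=\gamma^2\sum_z\frac{d(z)^2}{\mu(z)}\var_z(h).
\]
\end{definition}

The standard deviation $\sigma(d,h)$ is increasing in $d$ and is a seminorm in $h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\gamma\ip{d}{|Xh|}\le\sigma(d,h)\|X\|,\qquad
\max_{\|X\|\le1}\gamma\ip{d}{Xh}=\sigma(d,h).
\end{equation}
The maximum is attained at a multiple of $d(z)\mu(z)^{-1}P_0(x|z)\big(h(x)-P_0h(z)\big)$.

\begin{theorem}\label{thm:expansion}
Suppose Assumption~\ref{ass:small} holds. Let $\pi\in\Pi$ and $P,P'\in\cP$, and put $d=d^{\pi,P}$ and $h=h^{\pi,P}$. Then
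\begin{equation}\label{eq:remainder}
\big|J(\pi,P')-J(\pi,P)-\gamma\ip{d}{(P'-P)h}\big|\le3\sqrt{CT}\,\sigma(d,h)\,\|P'-P\|^2 .
\end{equation}
In particular, with $\sigma_\pi:=\sigma(d^{\pi,P_0},h^{\pi,P_0})$,
\begin{equation}\label{eq:meanstd}
\big|\Psi(\pi)-J(\pi,P_0)+\sqrt{2\delta}\,\sigma_\pi\big|\le13\sqrt M\,\delta\,\sigma_\pi .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:expansion}. Formula \eqref{eq:meanstd} also shows the cost of a rectangular relaxation. The quantity $\sigma_\pi$ is the $\ell_2$ norm of the vector with entries $\gamma d(z)\sqrt{\var_z(h)/\mu(z)}$. The rectangular hull of $\cP$ gives each row the radius $\delta/\mu(z)$, and the row-wise expansion then produces the $\ell_1$ norm of the same vector. The two norms can differ by a factor of $\sqrt{|\cZ|}$.

\subsection{Global Optimality and Saddle Points}

The most that the adversary can gain in the linearized problem is
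\[
G(d,h,P):=\max_{P'\in\cP}\gamma\ip{d}{(P-P')h}\ \ge0 .
\]
This is a convex program. We abbreviate $G_\pi(P):=G(d^{\pi,P},h^{\pi,P},P)$. Thus $G_\pi(P)=0$ means that $P$ is a first-order stationary point of $J(\pi,\cdot)$ on $\cP$.

\begin{theorem}\label{thm:evaluation}
Under Assumption~\ref{ass:small}, for all $\pi\in\Pi$ and $P\in\cP$,
\begin{equation}\label{eq:domination}
\tfrac23\,G_\pi(P)\le J(\pi,P)-\Psi(\pi)\le2\,G_\pi(P).
\end{equation}
If $P^+$ attains the maximum in $G_\pi(P)$, then $J(\pi,P^+)-\Psi(\pi)\le\frac23\big(J(\pi,P)-\Psi(\pi)\big)$.
\end{theorem}

Every stationary point of the adversary's problem is therefore a global minimum. Moreover, $k$ Frank--Wolfe steps of unit length evaluate $\pi$ with error at most $(2/3)^k$. The next theorem answers the structural question. Both proofs are in Appendix~\ref{app:saddle}.

\begin{theorem}\label{thm:saddle}
Under Assumption~\ref{ass:small}, there are $\pi^*\in\Pi$ and $P^*\in\cP$ such that
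\[
J(\pi,P^*)\le J(\pi^*,P^*)\le J(\pi^*,P)\qquad\text{for all }\pi\in\PiH,\ P\in\cP .
\]
Hence $V^*=\Psi(\pi^*)=F(P^*)=\min_{P\in\cP}F(P)$.
\end{theorem}

We fix such a pair from now on and write $h^*:=h^{P^*}$, normalized by $\min_sh^*(s)=0$.

\section{A Lifted Algorithm}\label{sec:algorithm}

Theorem~\ref{thm:saddle} comes from a fixed-point argument and gives no algorithm. The difficulty is that the occupancy measure depends nonlinearly on the kernel. We remove this dependence by treating $d$, $P$ and $h$ as separate variables in the payoff $\ip{d}{\ell(P,h)}$, which is affine in each of them.

\subsection{Lifted Game}

The controller is allowed to choose any measure that is comparable to a nominal occupancy measure:
\[
\cD^+:=\big\{d\text{ a probability vector on }\cZ:\ \tfrac12d_0\le d\le2d_0\text{ for some }d_0\in\cD(P_0)\big\}.
\]
This polytope does not depend on $P$. We will see that it contains $\cD(P)$ for every $P\in\cP$.

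\begin{definition}
A pair $(d,P)\in\cD^+\times\cP$ is a \emph{$\xi$-equilibrium at $h$} if
\[
\max_{d'\in\cD^+}\ip{d'}{\ell(P,h)}-\min_{P'\in\cP}\ip{d}{\ell(P',h)}\le\xi .
\]
Its \emph{flow imbalance} is the vector $b(s):=\sum_zd(z)K_P(s|z)-d(s)$.
\end{definition}

Finding a $\xi$-equilibrium is a convex problem. The value of the game need not be convex in $h$, but the flow imbalance still separates $h$ from $h^*$.

\begin{theorem}\label{thm:cut}
Suppose Assumption~\ref{ass:small} holds. For every $h\in\R^{\cS}$ and every $\xi$-equilibrium $(d,P)$ at $h$,
\[
\ip{b}{h-h^*}\ge\tfrac12\big(F(P)-V^*\big)-2\xi .
\]
\end{theorem}

Inequalities of this form are known as weak quasi-convexity \cite{HMR}. The proof is in Appendix~\ref{app:cut}.

\subsection{Lifted Cutting-Plane Method}

Algorithm~\ref{alg:main} combines the lifted game with the ellipsoid method. It does not need to know $C$ or $T$.

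\begin{algorithm}[ht]
\caption{Lifted Cutting-Plane Method}\label{alg:main}
\DontPrintSemicolon
\KwIn{Model $(r,\rho,\gamma,P_0,\mu,f,\delta)$; accuracy $\varepsilon\in(0,1)$.}
Set $\xi=\varepsilon/26$, $R=|\cS|/\delta$ and $N=\lfloor2|\cS|(|\cS|+1)\log(R/\xi)\rfloor+1$.\;
Let $E_1\subset\R^{\cS}$ be the Euclidean ball of radius $R$ about $0$.\;
\For{$k=1,\dots,N$}{
Let $h_k$ be the center of $E_k$.\;
Compute a $\xi$-equilibrium $(d_k,P_k)$ at $h_k$ and its flow imbalance $b_k$.\;
If $b_k=0$, leave the loop.\;
Let $E_{k+1}$ be the smallest ellipsoid containing $\{h\in E_k:\ip{b_k}{h-h_k}\le0\}$.\;
}
Let $\hat P$ minimize $F$ among the computed kernels $P_1,P_2,\dots$\;
Find $\hat d\in\cD(\hat P)$ that maximizes \eqref{eq:Phi} to within $\xi$.\;
\Return{$\hat P$ and $\hat\pi(a|s)=\hat d(s,a)/\hat d(s)$}
\end{algorithm}

\noindent\textbf{Inner update.} The occupancy measure and the kernel are brought to equilibrium while $h$ is held fixed.

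\noindent\textbf{Outer update.} The flow imbalance removes half of the current ellipsoid. By Theorem~\ref{thm:cut}, the cut keeps $h^*$ unless $P_k$ is already nearly optimal for the adversary.

\noindent\textbf{Policy recovery.} A policy that is optimal for $\hat P$ need not be robust, because ties must be resolved with the right probabilities. We therefore maximize over $\cD(\hat P)$ the concave function
\begin{equation}\label{eq:Phi}
\Phi(d):=\min_{P\in\cP}\ip{d}{\ell(P,h^{\hat P})}.
\end{equation}

\section{Convergence and Complexity}\label{sec:complexity}

The following is our main algorithmic result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:small}, the output of Algorithm~\ref{alg:main} satisfies
\[
\sup_{\pi\in\PiH}J(\pi,\hat P)-\inf_{P\in\cP}J(\hat\pi,P)\le\varepsilon .
\]
In particular, $\Psi(\hat\pi)\ge V^*-\varepsilon$. The algorithm solves $O\big(|\cS|^2\log(|\cS|/(\delta\varepsilon))\big)$ convex programs. For rational input, it can be implemented in time polynomial in the input size and $\log(1/\varepsilon)$.
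\end{theorem}

\subsection{Hardness Beyond the Threshold}

The condition $\delta\le10^{-6}p_\wedge$ already keeps every transition probability within one percent of its nominal value. This alone does not make the problem tractable.

\begin{theorem}\label{thm:hard}
Fix $\eta>0$ and any of the three functions $f$. It is NP-hard to compute $V^*$ to additive accuracy $\varepsilon$ on instances with
\[
|\cA|=1,\qquad\gamma<1,\qquad\delta\le10^{-6}p_\wedge,\qquad\delta CT\le|\cS|^\eta .
\]
This holds even when $1/\varepsilon$ and all numerators and denominators in the input are bounded by a polynomial in $|\cS|$.
\end{theorem}

The reduction, given in Appendix~\ref{app:hard}, uses long random walks to turn small changes of the kernel into discrete routing decisions.

\begin{remark}
The curvature of $\cP$ also matters. For each edge $\{i,j\}$ of a graph, let a chain toss two coins with success probabilities $(1+ty_i)/2$ and $(1+ty_j)/2$, and pay a reward if they agree. They agree with probability $(1+t^2y_iy_j)/2$. Minimizing the total reward over $y$ in the cube $\|y\|_\infty\le1$ is the maximum cut problem, for every $t\in(0,1]$. Polyhedral ambiguity sets thus remain hard at arbitrarily small diameter.
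\end{remark}

\section{Conclusion}

Robust control over a likelihood region is strongly NP-hard in general. Once the sample size exceeds an explicit threshold, it has a stationary saddle point that can be computed in polynomial time. The reason is that the standard deviation in the first-order expansion also controls the remainder, so the curvature of the region can take the place of rectangularity.

Several limitations remain. First, the constant in Assumption~\ref{ass:small} is conservative, and the ellipsoid method serves as a proof of tractability more than as a practical solver. Second, we require a known support with enough observations of each transition. We do not know whether the condition on $p_\wedge$ can be removed. Third, our results leave open the range in which $\delta CT$ exceeds our constant but grows more slowly than every power of $|\cS|$.

\appendix

\section{Proof of Theorem \ref{thm:expansion}}\label{app:expansion}

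Assumption~\ref{ass:small} is in force in all appendices except Appendix~\ref{app:hard}. We write
\[
\kappa:=\sqrt{CT},\qquad w:=\sqrt{\delta/p_\wedge},\qquad\text{so that}\qquad\kappa\sqrt\delta\le10^{-3},\quad w\le10^{-3}.
\]
We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first describes the shape of $\cP$.

\begin{lemma}\label{lem:geometry}
\textup{(i)} The set $\cP$ is compact and convex, and all its elements have support $\cE$. Within $P_0+\cX$, it lies between the balls about $P_0$ of radii $\sqrt{2\delta}(1-4w)$ and $\sqrt{2\delta}(1+4w)$. In particular, $\|P-P_0\|\le1.5\sqrt\delta$ and $\|P-P'\|\le3\sqrt\delta$ for $P,P'\in\cP$.

\textup{(ii)} For all $d\ge0$, all $h$, and all $P,P'\in\cP$,
\begin{equation}\label{eq:round}
\gamma\ip{d}{(P-P')h}+\frac{\sigma(d,h)}{10\sqrt\delta}\|P-P'\|^2\le2\,G(d,h,P).
\end{equation}
\end{lemma}

The second controls occupancy measures in relative terms, and bounds $\sigma$ by a Bellman residual.

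\begin{lemma}\label{lem:stability}
Let $\pi\in\Pi$ and $P,P'\in\cP$, and put $d=d^{\pi,P}$. The following hold, with \textup{(i)} and \textup{(ii)} understood entrywise.
\begin{enumerate}
\item[\textup{(i)}] $d^{\pi,P_0}/1.01\le d\le1.01\,d^{\pi,P_0}$.
\item[\textup{(ii)}] $|d^{\pi,P'}-d|\le3\kappa\|P'-P\|\,d$.
\item[\textup{(iii)}] For $u:\cS\to\R$, let $\nu=\sum_sd(s)\,|u-K_P^\pi u|(s)$. Then $\sigma(d,u)\le1.1\kappa\nu$ and $\spn u:=\max u-\min u\le1.1T\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Let $d'=d^{\pi,P'}$. The equation defining $h=h^{\pi,P}$ gives $\ip{d'}{\ell(P,h)}=J(\pi,P)$. Since $\ell(P',h)-\ell(P,h)=\gamma(P'-P)h$, identity \eqref{eq:flow} yields
\[
J(\pi,P')-J(\pi,P)=\gamma\ip{d'}{(P'-P)h}.
\]
By Lemma~\ref{lem:stability}(ii) and \eqref{eq:CS}, the left side of \eqref{eq:remainder} is therefore at most
\[
\gamma\ip{|d'-d|}{|(P'-P)h|}\le3\kappa\|P'-P\|\,\gamma\ip{d}{|(P'-P)h|}\le3\kappa\,\sigma(d,h)\|P'-P\|^2 .
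\]

Now take $P=P_0$. By \eqref{eq:CS} and Lemma~\ref{lem:geometry}(i), the minimum of the linear term over $P'\in\cP$ is within $4w\sqrt{2\delta}\,\sigma_\pi$ of $-\sqrt{2\delta}\,\sigma_\pi$. The remainder is at most $6.75\kappa\delta\sigma_\pi$ on $\cP$. The total error is at most $(4\sqrt2+6.75)\sqrt M\delta\sigma_\pi$, which gives \eqref{eq:meanstd}.
\end{proof}

\section{Proofs of Theorems \ref{thm:evaluation} and \ref{thm:saddle}}\label{app:saddle}

\begin{proof}[Proof of Theorem \ref{thm:evaluation}]
Write $d=d^{\pi,P}$, $h=h^{\pi,P}$, $\sigma=\sigma(d,h)$ and $G=G_\pi(P)$.

\medskip\noindent\textbf{Upper bound.}
We have $3\kappa\le1/(10\sqrt\delta)$. Hence \eqref{eq:remainder} and \eqref{eq:round} give, for every $P'\in\cP$,
\[
J(\pi,P)-J(\pi,P')\le\gamma\ip{d}{(P-P')h}+3\kappa\sigma\|P-P'\|^2\le2G .
\]

\noindent\textbf{Lower bound.}
Taking $P'=P^+$ in \eqref{eq:round} gives $\sigma\|P-P^+\|^2\le10\sqrt\delta\,G$. By \eqref{eq:remainder},
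\[
J(\pi,P)-J(\pi,P^+)\ge G-30\kappa\sqrt\delta\,G\ge\tfrac23G .
\]
This proves the lower bound in \eqref{eq:domination}. By the upper bound, $\frac23G\ge\frac13(J(\pi,P)-\Psi(\pi))$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
On the compact convex set $\Pi\times\cP$, consider the correspondence
\[
(\pi,P)\ \mapsto\ \operatorname*{arg\,max}_{\pi'\in\Pi}J(\pi',P)\ \times\ \operatorname*{arg\,min}_{P'\in\cP}\ip{d^{\pi,P}}{P'h^{\pi,P}}.
\]
Normalize $h^{\pi,P}$ to vanish at a fixed state. By irreducibility, $d^{\pi,P}$, $h^{\pi,P}$ and $J$ are continuous in $(\pi,P)$. The correspondence therefore has nonempty values and a closed graph.

The second factor is convex. For the first factor, \eqref{eq:flow} gives
\[
F(P)-J(\pi',P)=\ip{d^{\pi',P}}{F(P)-\ell(P,h^P)} .
\]
Here $F(P)-\ell(P,h^P)\ge0$, and every state has positive mass. So $\pi'$ is optimal exactly when it uses only pairs with $\ell(P,h^P)(s,a)=F(P)$. These policies form a convex set.

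Kakutani's theorem gives a fixed point $(\pi^*,P^*)$. It satisfies $J(\pi^*,P^*)=F(P^*)$, which is the first inequality. It also satisfies $G_{\pi^*}(P^*)=0$, so the second inequality follows from \eqref{eq:domination}.
\end{proof}

\section{Proof of Theorem \ref{thm:cut}}\label{app:cut}

\begin{proof}
Let $g=\max_{d'\in\cD^+}\ip{d'}{\ell(P,h)}$. Lemma~\ref{lem:stability}(i) shows that $\cD(P)\subset\cD^+$. Thus $g\ge F(P)\ge V^*$ by \eqref{eq:flow}. Define
\[
\alpha=g-V^*\ge0,\qquad u=h-h^*,\qquad t=\|P-P^*\|\le3\sqrt\delta ,
\]
and the following functions on $\cZ$:
\[
\Delta=g-\ell(P,h),\qquad\Delta^*=V^*-\ell(P^*,h^*)\ge0,\qquad e=\gamma(P-P^*)h^* .
\]
Then
\begin{equation}\label{eq:residual}
K_Pu-u=\ell(P,h)-\ell(P,h^*)=\alpha+\Delta^*-\Delta-e .
\end{equation}
By the definition of $g$,
\begin{equation}\label{eq:nonneg}
\ip{d'}{\Delta}\ge0\qquad\text{for all }d'\in\cD^+ .
\end{equation}
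The equilibrium condition reads $\ip d\Delta+G(d,h,P)\le\xi$, and both terms are nonnegative.

\medskip\noindent\textbf{The main inequality.}
By \eqref{eq:round} with $P'=P^*$, and by \eqref{eq:CS},
\[
-\ip de=-\gamma\ip d{(P-P^*)h}+\gamma\ip d{(P-P^*)u}
\ge\frac{\sigma(d,h)t^2}{10\sqrt\delta}-2G(d,h,P)-\sigma(d,u)t .
\]
Since $\ip bu=\ip d{K_Pu-u}$, identity \eqref{eq:residual} gives
\begin{equation}\label{eq:maincut}
\ip bu\ge\alpha+\ip d{\Delta^*}+\frac{\sigma(d,h)t^2}{10\sqrt\delta}-\sigma(d,u)t-2\xi .
\end{equation}
It remains to absorb $\sigma(d,u)t$ into the three nonnegative terms.

\medskip\noindent\textbf{Passing to an occupancy measure.}
Choose $d_0=d^{\pi_0,P_0}$ with $d_0/2\le d\le2d_0$, and let $\tilde d=d^{\pi_0,P}$. By Lemma~\ref{lem:stability}(i),
\begin{equation}\label{eq:compare}
d/2.02\le\tilde d\le2.02\,d .
\end{equation}
Put
\[
m=\ip{\tilde d}\Delta,\qquad W=\alpha+\ip{\tilde d}{\Delta^*}+\ip{\tilde d}{|e|}.
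\]
Because $\tilde d\in\cD(P)$, we have $\ip{\tilde d}{K_Pu-u}=0$. Together with \eqref{eq:residual} and \eqref{eq:nonneg}, this gives $0\le m\le W$.

Let $\chi$ be the indicator of $\{\Delta<m\}$, and set
\[
d'=\tilde d\,\Big(1+\tfrac13\big(\chi-\ip{\tilde d}\chi\big)\Big).
\]
This is a probability vector between $\frac23\tilde d$ and $\frac43\tilde d$. It therefore lies between $d_0/2$ and $2d_0$, and belongs to $\cD^+$. By \eqref{eq:nonneg},
\[
0\le\ip{d'}\Delta=m-\tfrac13\ip{\tilde d}{(m-\Delta)_+}.
\]
Hence $\ip{\tilde d}{(-\Delta)_+}\le3m\le3W$. A function with mean zero has mean absolute value equal to twice the mean of its positive part. So \eqref{eq:residual} gives
\[
\ip{\tilde d}{|K_Pu-u|}\le2\big(W+\ip{\tilde d}{(-\Delta)_+}\big)\le8W .
\]

\noindent\textbf{Absorbing the error.}
The last display bounds the quantity $\nu$ of Lemma~\ref{lem:stability}(iii) for the policy $\pi_0$. Thus $\sigma(\tilde d,u)\le8.8\kappa W$. Using \eqref{eq:compare} twice, and then \eqref{eq:CS}, we obtain
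\[
\sigma(d,u)\le36\kappa\big(\alpha+\ip d{\Delta^*}+\sigma(d,h^*)t\big).
\]
Now $\sigma(d,h^*)\le\sigma(d,h)+\sigma(d,u)$ and $36\kappa t\le0.108$. Rearranging gives
\[
\sigma(d,u)\le41\kappa\big(\alpha+\ip d{\Delta^*}+\sigma(d,h)t\big).
\]
Since $41\kappa t\le\frac12$ and $41\kappa\le1/(10\sqrt\delta)$,
\[
\sigma(d,u)t\le\tfrac12\big(\alpha+\ip d{\Delta^*}\big)+\frac{\sigma(d,h)t^2}{10\sqrt\delta}.
\]
Substituting in \eqref{eq:maincut} yields $\ip bu\ge\alpha/2-2\xi$. The theorem follows because $\alpha\ge F(P)-V^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We treat the kernel, the policy, and the running time in turn.

\medskip\noindent\textbf{The kernel.}
We claim that
\begin{equation}\label{eq:kernel}
F(\hat P)\le V^*+8\xi .
\end{equation}
The policy $\pi^*$ uses only pairs with $\ell(P^*,h^*)=V^*$. Hence $|h^*-K_{P^*}^{\pi^*}h^*|\le1$, and Lemma~\ref{lem:stability}(iii) gives $\spn{h^*}\le1.1T$. Since $T\le10^{-6}/\delta$, the Euclidean ball $B^*$ of radius $\xi$ about $h^*$ lies in $E_1$.

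Suppose that $F(P_k)>V^*+8\xi$ at every iteration. Theorem~\ref{thm:cut} then gives $\ip{b_k}{h_k-h^*}>2\xi$. In particular $b_k\ne0$, so all $N$ cuts are made. As $b_k$ is a difference of probability vectors, $\|b_k\|_2\le2$, and no cut removes a point of $B^*$. A central cut in dimension $|\cS|$ multiplies the volume of the ellipsoid by at most $e^{-1/(2(|\cS|+1))}$ \cite[Chapter 3]{GLS}. Therefore
\[
\xi^{|\cS|}\le R^{|\cS|}e^{-N/(2(|\cS|+1))}<\xi^{|\cS|},
\]
a contradiction. This proves \eqref{eq:kernel}.

\medskip\noindent\textbf{The policy.}
Write $\hat F=F(\hat P)$ and $\hat h=h^{\hat P}$. We show that every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:twosided}
\tfrac12\big(\hat F-\Psi(\pi)\big)\le\hat F-\Phi(d^{\pi,\hat P})\le\tfrac32\big(\hat F-\Psi(\pi)\big).
\end{equation}
Let $d=d^{\pi,\hat P}$ and $\hat\Delta=\hat F-\ell(\hat P,\hat h)\ge0$. Put $\lambda=\hat F-J(\pi,\hat P)=\ip d{\hat\Delta}$ and $G=G_\pi(\hat P)$. For $u=\hat h-h^{\pi,\hat P}$,
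\[
(K_{\hat P}^\pi u-u)(s)=\lambda-\sum_a\pi(a|s)\hat\Delta(s,a).
\]
The mean absolute value of this function under $d$ is at most $2\lambda$. Lemma~\ref{lem:stability}(iii) gives $\sigma(d,u)\le2.2\kappa\lambda$. By \eqref{eq:CS},
\[
|G(d,\hat h,\hat P)-G|\le3\sqrt\delta\,\sigma(d,u)\le\lambda/2 .
\]
By \eqref{eq:flow}, $\hat F-\Phi(d)=\lambda+G(d,\hat h,\hat P)$. Combining these facts with \eqref{eq:domination}, we get
\[
\tfrac12\lambda+G\le\hat F-\Phi(d)\le\tfrac32\lambda+G,\qquad
\lambda+\tfrac23G\le\hat F-\Psi(\pi)\le\lambda+2G .
\]
This implies \eqref{eq:twosided}. Applying it first to $\hat\pi$ and then to $\pi^*$ gives
\[
\hat F-\Psi(\hat\pi)\le2\big(\hat F-\Phi(\hat d)\big)\le2\big(\hat F-\Phi(d^{\pi^*,\hat P})\big)+2\xi\le3(\hat F-V^*)+2\xi\le26\xi=\varepsilon .
\]

\noindent\textbf{The running time.}
By the minimax theorem for bilinear games, a $\xi$-equilibrium is obtained by solving each player's convex problem to accuracy $\xi/2$. Computing $F(P_k)$ and $h^{\hat P}$ is linear programming, and maximizing $\Phi$ is one more convex program. This gives the stated count.

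A convex function with an approximate evaluation oracle can be minimized over a convex body with an approximate membership oracle and known inner and outer balls. The time is polynomial in the encoding length and the logarithm of the inverse accuracy \cite[Section 4.3]{GLS}. We apply this in the affine hull of each feasible set. The polytopes have explicit rational descriptions, in the variables $(d,d_0)$ in the case of $\cD^+$. For $\cP$, the balls come from Lemma~\ref{lem:geometry}(i), and membership is tested by evaluating $D_f$. Each objective is evaluated by linear optimization over the other player's set. Shrinking slightly toward the center restores exact feasibility. Finally, the finite-precision ellipsoid method \cite[Section 3.2]{GLS} keeps the centers $h_k$ of polynomial bit length and increases $N$ by a constant factor.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

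\begin{proof}
We reduce from the following NP-complete problem \cite{Gonzalez}. We are given $3k$ elements and a family of triples, with each element in exactly three triples. The question is whether $k$ of the triples partition the elements. Set
\[
\zeta=\frac1{10^4k},\qquad L=\zeta^{-8},\qquad1-\gamma=\frac{\zeta^2}{L^2+1},\qquad B=\frac{k\zeta^2}2,\qquad N=(1-\gamma)^{-\lceil1/\eta\rceil}.
\]

\noindent\textbf{Construction.}
The \emph{core} has a hub for each element, a gate for each triple, and two absorbing states called good and bad. Whenever an element belongs to a triple, its hub is joined to that gate by a path of length $L$, called an arm. Under $P_0$, the chain moves as follows.
\begin{itemize}
\item From a hub, it enters each of the three arms with probability $1/3$.
\item From an interior state of an arm, it moves to each neighbor with probability $1/2$.
\item From a gate, it moves to good or bad with probability $1/2$ each.
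\end{itemize}
Let $S_0$ be the number of core states. Add $N-1$ isolated absorbing states. The reward is $0$ at bad and $1$ elsewhere.

Both $\rho$ and $\mu$ give mass $1/N$ to each isolated state. The remaining mass $1/N$ is uniform over the hubs for $\rho$, and uniform over the core for $\mu$. Let $\delta=B/(S_0N)$. A kernel then lies in $\cP$ exactly when its row divergences sum to at most $B$.

If $\tau$ is the hitting time of bad, then $\Lambda(P):=N(1-J(P))$ is the average of $\E^P\gamma^\tau$ over the starting hubs. The adversary maximizes $\Lambda$. Giving a fair coin the bias $x$, that is, the probabilities $(1\pm x)/2$, costs $c(x)=\frac12f(1+x)+\frac12f(1-x)$. For each of the three functions $f$, the power series of $c$ gives
\[
\frac{x^2}2\le c(x)\le\frac{x^2}{2(1-x^2)} .
\]

We also need a bound on the time to reach a gate. If each arm is unbiased or biased away from the hub, the squared distance from the hub increases by at least one per step in expectation. A gate is therefore reached in expected time at most $L^2$. It follows that discounting lowers an absorption probability by at most $(1-\gamma)(L^2+1)=\zeta^2$.

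\medskip\noindent\textbf{Parameters.}
We have $p_\wedge=1/(3S_0N)$, so $\delta/p_\wedge=3B\le10^{-6}$. The core has total occupancy $1/N$, as does each isolated state. Hence $C\le S_0$.

Under $P_0$, a walk from a hub exits through each of its arms with probability $1/3$. Between two consecutive restarts, any given state is thus visited with probability at least $(1/6-\zeta^2)/(3kN)\ge1/(24kN)$. By Wald's identity, $T\le25kN/(1-\gamma)$. Therefore
\[
\delta CT\le\frac{25kB}{1-\gamma}\le\frac1{1-\gamma}\le N^\eta\le|\cS|^\eta .
\]
For fixed $\eta$, the size of the instance and all its numerators and denominators are polynomial in $k$.

\medskip\noindent\textbf{If a partition exists.}
Give each of its $k$ gates the bias $\zeta(1-\zeta)$ toward bad. This costs at most $B(1-\zeta)^2/(1-\zeta^2)\le B(1-\zeta)$. For each element, give every interior state of the arm leading to its chosen gate the outward bias $y=2\zeta^6$. In total this costs at most $3kLy^2=12k\zeta^4\le B\zeta$. The resulting kernel $P$ lies in $\cP$.

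By the gambler's ruin formula, an excursion into an unbiased arm reaches the gate with probability $1/L$. For the biased arm, this probability is at least $1-(1-y)/(1+y)\ge y$. The walk therefore ends at a wrong gate with probability at most $2/(yL)=\zeta^2$. Consequently,
\[
\Lambda(P)\ge\frac{1+\zeta(1-\zeta)}2-2\zeta^2\ge\frac{1+\zeta}2-3\zeta^2 .
\]

\noindent\textbf{If no partition exists.}
Let $P\in\cP$, and let $x_j$ be the bias of gate $j$ toward bad. Then $\sum_jx_j^2\le2B=k\zeta^2$. From the hub of an element, bad is reached with probability at most $(1+\max_jx_j)/2$, where $j$ ranges over the three triples containing the element. Assign each element to a triple attaining this maximum, and let $l_j\in\{0,1,2,3\}$ count the elements assigned to $j$.

We have $\sum_jl_j=3k$. Since there is no partition, some $l_j$ equals $1$ or $2$, and so $\sum_jl_j^2\le9k-2$. By the Cauchy--Schwarz inequality,
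\[
\Lambda(P)\le\frac12+\frac1{6k}\sum_jl_jx_j\le\frac12+\frac\zeta2\sqrt{1-\frac2{9k}}\le\frac{1+\zeta}2-\frac\zeta{18k}\le\frac{1+\zeta}2-500\zeta^2 .
\]
Computing $V^*$ to accuracy $\varepsilon=\zeta^2/N$ distinguishes the two cases.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:geometry}}

\begin{proof}
(i) Let $\mathcal B=\{P_0+X:X\in\cX,\ \|X\|\le3\sqrt\delta\}$. On $\mathcal B$, we have $|X(x|z)|/P_0(x|z)\le\|X\|/\sqrt{p_\wedge}\le3w$ for all $(z,x)\in\cE$. So each element of $\mathcal B$ is a kernel with support $\cE$.

In the three cases, $f''(t)$ equals $t^{-2}$, $t^{-1}$ or $1$. Hence $|f''(t)-1|\le7w$ when $|t-1|\le3w$. Thus $D_f$ is $(1-7w)$-strongly convex and $(1+7w)$-smooth on $\mathcal B$ with respect to $\|\cdot\|$. Its value and gradient vanish at $P_0$, so
\[
\tfrac12(1-7w)\|X\|^2\le D_f(P_0+X)\le\tfrac12(1+7w)\|X\|^2\qquad\text{on }\mathcal B .
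\]
In particular, $D_f>\delta$ on the boundary of $\mathcal B$, and convexity gives $\cP\subset\mathcal B$. The claims follow from $(1-7w)^{-1/2}\le1+4w$ and $(1+7w)^{-1/2}\ge1-4w$.

(ii) Let $t=\|P-P'\|$ and $\bar P=(P+P')/2$. Strong convexity gives $D_f(\bar P)\le\delta-0.12t^2$. Let $X\in\cX$ satisfy $\|X\|\le t^2/(20\sqrt\delta)$, so that $\|X\|\le0.45\sqrt\delta$. The segment from $\bar P$ to $\bar P+X$ stays within $1.95\sqrt\delta$ of $P_0$. There the gradient of $D_f$ has norm at most $2\sqrt\delta$. Therefore
\[
D_f(\bar P+X)\le\delta-0.12t^2+0.1t^2\le\delta .
\]
By \eqref{eq:CS}, we can choose such an $X$ with $\gamma\ip d{Xh}=-\sigma(d,h)t^2/(20\sqrt\delta)$. Then
\[
G(d,h,P)\ge\gamma\ip d{(P-\bar P-X)h}=\frac\gamma2\ip d{(P-P')h}+\frac{\sigma(d,h)t^2}{20\sqrt\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:stability}}

\begin{proof}
Write $d_0=d^{\pi,P_0}$ and $K_0=K_{P_0}^\pi$. We use the representation of Poisson solutions by hitting times, as in \cite{CM}, together with a variance identity.

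\medskip\noindent\textbf{The nominal chain.}
Given $u$, put $\phi=u-K_0u$ and $\nu_0=\sum_sd_0(s)|\phi(s)|$. First-step analysis and Kac's formula give
\[
m^\pi(\cdot,s)-K_0m^\pi(\cdot,s)=1-\mathbf 1_s/d_0(s).
\]
Since $\sum_sd_0(s)\phi(s)=0$, the function $v=-\sum_sd_0(s)\phi(s)m^\pi(\cdot,s)$ satisfies $v-K_0v=\phi$. By irreducibility, $u-v$ is constant. As $0\le m^\pi\le T$, we get $\spn u\le T\nu_0$.

Shift $u$ so that $|u|\le\spn u/2$. Variance is concave under mixtures, and $d_0$ is stationary. Hence
\[
\gamma\sum_zd_0(z)\var_z(u)\le\sum_sd_0(s)\big(K_0(u^2)-(K_0u)^2\big)(s)=\sum_sd_0(s)\phi(s)(u+K_0u)(s)\le T\nu_0^2 .
\]
Since $d_0\le C\mu$, we have shown that
\begin{equation}\label{eq:nominal}
\sigma(d_0,u)\le\kappa\nu_0,\qquad\spn u\le T\nu_0 .
\end{equation}

\noindent\textbf{Changing the kernel.}
Let $\nu_1=\sum_sd_0(s)|u-K_P^\pi u|(s)$. By \eqref{eq:CS}, \eqref{eq:nominal} and Lemma~\ref{lem:geometry}(i),
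\[
\nu_0\le\nu_1+\sigma(d_0,u)\|P-P_0\|\le\nu_1+1.5\kappa\sqrt\delta\,\nu_0 .
\]
Thus $\nu_0\le1.01\nu_1$, and
\begin{equation}\label{eq:transfer}
\sigma(d_0,u)\le1.01\kappa\nu_1,\qquad\spn u\le1.01T\nu_1 .
\end{equation}

\noindent\textbf{Concluding the lemma.}
Fix a state $s$, and let $u$ solve $u-K_P^\pi u=\mathbf 1_s-d(s)$. For this $u$, we have $\nu_1\le d_0(s)+d(s)$. Averaging the equation under $d'=d^{\pi,P'}$ gives
\begin{equation}\label{eq:occupancy}
d'(s)-d(s)=\gamma\ip{d'}{(P'-P)u}.
\end{equation}
For $P'=P_0$, it follows from \eqref{eq:CS} and \eqref{eq:transfer} that $|d_0(s)-d(s)|\le0.002\,(d_0(s)+d(s))$. Multiplying by $\pi(a|s)$ proves (i).

For general $P'$, apply (i) to both $d$ and $d'$. Then \eqref{eq:occupancy} gives
\[
|d'(s)-d(s)|\le1.01\,\sigma(d_0,u)\|P'-P\|\le1.01^2\cdot2.01\,\kappa\,d(s)\|P'-P\| ,
\]
which proves (ii).

Finally, for arbitrary $u$, part (i) gives $\sigma(d,u)\le1.01\,\sigma(d_0,u)$ and $\nu_1\le1.01\nu$. Part (iii) now follows from \eqref{eq:transfer}, because $1.01^3<1.1$.
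\end{proof}

\end{document}
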